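# Concurrent Games with Switching Topologies

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-topology game (MTG), as introduced by Almagor and Guendelman, the players observe the state of a system but do not know which of several transition functions it uses. MTGs have two notions of pure Nash equilibrium, conservative and greedy, and the existence of either is decidable. The model assumes that the hidden topology never changes.

We ask how many unannounced changes of topology this decidability can withstand. The answer is exactly one. For parity objectives and at most one switch, the existence of a greedy equilibrium is EXPSPACE-complete, and that of a conservative equilibrium is 2-EXPSPACE-complete. For any larger finite bound on the number of switches, both problems are complete for the level $\Sigma^1_2$ of the analytical hierarchy. This already holds with two topologies and Büchi objectives, with two players in the greedy case and a single player in the conservative case.

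## 1 Introduction

Interacting components with separate goals are commonly modelled as players of a concurrent game on a graph, and their stable behaviours as Nash equilibria. When the players see the state, the existence of a pure equilibrium is decidable for $\omega$-regular objectives [5]. Under general partial information it is undecidable [9].

*Multi-topology games* [1] lie between these cases. An MTG has several transition functions, called topologies, and the players are not told which one is in force. The motivating example in [1] is a router that attaches processes to ports without disclosing the assignment. A strategy profile gives each player a set of topologies in which she wins. It is a *conservative Nash equilibrium* (CNE) if no player can strictly enlarge her set. It is a *greedy Nash equilibrium* (GNE) if no player can win in any topology outside her set. Existence is decidable for both notions [1].

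A system that hides its configuration may also hide its reconfigurations. Even one such event changes the nature of the game.

**Example 1.** A process wants to open a permanent connection through a router. The connection survives only while the router uses table $0$. We model this by a one-player game with states *wait*, *open* and *fail*, whose topologies are the routing tables (at least two). The game starts in *wait*, where the player may stay or move to *open*. In *open*, topology $0$ preserves the state, and every other topology leads to the sink *fail*. The objective is to visit *open* infinitely often.

If the table is fixed, opening immediately is both a CNE and a GNE. Now suppose that the table may change once. Opening in round $b$ wins exactly when table $0$ is used in all rounds after $b$. Thus opening later is always strictly better, while never opening wins nothing. There is no equilibrium of either kind. ∎

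We call the sequence of topologies used in a play a *schedule*, and we compare profiles by their sets of winning schedules. Our question is the following.

> For which $r$ can we decide whether an MTG has an equilibrium, when its topology may switch at most $r$ times?

For pure strategies that observe states but not actions, and parity objectives, we obtain the last two rows of this table.

| Switches | GNE existence | CNE existence |
|---|---|---|
| none [1] | in EXPTIME | in 2-EXPTIME |
| at most one | EXPSPACE-complete | 2-EXPSPACE-complete |
| at most $r\ge 2$, or finitely many | $\Sigma^1_2$-complete | $\Sigma^1_2$-complete |

The hardness results in the last row use two topologies, with one player for CNE and two players for GNE. None of these numbers can be reduced. It follows that some of these games have an equilibrium but no computable one.

The threshold comes from the comparison of a profile with a deviation. They must be compared under the same schedule, although their plays may be unrelated. With one switch, the information shared by the two plays fits in an infinite word, which automata can handle. With two switches, a set of schedules is a set of time intervals, and these intervals can describe the lifetimes of letters in a queue.

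**Related Work.** The closest work is [1], from which we take the model and both solution concepts. A fixed hidden transition function also underlies multi-environment MDPs [14]. Storing information in the set of environments that remain possible, as we do in Section 7, is familiar from hardness proofs for that model [17]. Asta and Avni [3] study opponents who follow one of several known strategies and may choose afresh on designated edges. Their games are zero-sum, and their restarts are tied to the graph. To our knowledge, equilibria of MTGs with switches have not been considered.

A one-player CNE is an undominated strategy. Brenguier, Pauly, Raskin and Sankur [6] show that such strategies need not exist under imperfect information, and study the associated decision problems. They compare strategies against the strategies of an opponent, whereas we compare them against schedules with few switches. A one-player GNE wins whenever winning is possible, as in good-enough synthesis [2].

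Undecidability under partial information usually comes from players with incomparable observations [13]. In our games all players have the same observations. In terms of strategy logic, a schedule is a blind strategy quantified inside better-informed ones, so the natural formulation lies outside the decidable hierarchical fragment of [4]. For other problems on infinite computations at the second analytical level, see [10]. Our upper bounds use an instance of the narrowing construction of Kupferman and Vardi [11], and our space lower bounds use counters in the manner of Stockmeyer [16].

**Paper organization.** Section 2 recalls MTGs, and Section 3 adds switches. Section 4 gives the algorithms for one switch. Section 5 develops a reduction scheme, which we apply to two switches in Section 6 and to one switch in Section 7. Section 8 discusses extensions. Two encodings of Turing machines are given in the appendix.

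## 2 Preliminaries

An *MTG* is a tuple
$$\mathcal G=\langle \mathsf{Pla},S,s_0,\mathsf{Act},\mathsf{Top},(\delta_t)_{t\in\mathsf{Top}},(\Omega_{t,p})_{t\in\mathsf{Top},p\in\mathsf{Pla}}\rangle .$$
The sets of players, states, actions and topologies are finite, and $s_0$ is the initial state. Each topology $t$ has a transition function $\delta_t:S\times\mathsf{Act}^{\mathsf{Pla}}\to S$, given as a table, and a priority function $\Omega_{t,p}:S\to\mathbb N$ for each player $p$.

An infinite sequence of states satisfies $\Omega_{t,p}$ if the least priority occurring infinitely often is even. Special cases are *Büchi* and *co-Büchi* objectives, which require a given set to be visited infinitely often and finitely often, respectively.

A *history* is a word in $s_0S^*$. A *strategy* maps histories to actions, so players do not observe each other's actions. A *profile* $\sigma$ consists of one strategy per player. A *$p$-deviation* from $\sigma$ is a profile that differs from $\sigma$ at most in the strategy of $p$.

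In constructions we let the available actions depend on the state and the player. Formally, an unavailable action behaves like a fixed available one.

## 3 Multi-Topology Games with Switches

A *schedule* is a word $\theta=\theta_0\theta_1\cdots\in\mathsf{Top}^\omega$. A *switch* is an index $i$ with $\theta_i\ne\theta_{i+1}$. For $r\in\mathbb N$, let $\Theta_r$ be the set of schedules with at most $r$ switches, and put $\Theta_{\mathrm{fin}}=\bigcup_r\Theta_r$. From now on $r$ ranges over $\mathbb N\cup\{\mathrm{fin}\}$, with $\mathrm{fin}$ larger than every number.

The *outcome* of $\sigma$ under $\theta$ is the sequence $s_0s_1\cdots$ where
$$s_{i+1}=\delta_{\theta_i}(s_i,\sigma(s_0\cdots s_i)).$$
We call this step *round $i$*. Player $p$ wins under $\theta\in\Theta_r$ if the outcome satisfies $\Omega_{t,p}$, where $t$ is the final topology of $\theta$. This convention plays no part in our lower bounds, whose objectives do not depend on the topology. We write $\mathrm{Win}^p_r(\sigma)\subseteq\Theta_r$ for the set of schedules under which $p$ wins.

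### 3.1 Solution Concepts

**Conservative NE.** A profile $\sigma$ is an *$r$-CNE* if there are no player $p$ and $p$-deviation $\sigma'$ with $\mathrm{Win}^p_r(\sigma)\subsetneq\mathrm{Win}^p_r(\sigma')$.

**Greedy NE.** A profile $\sigma$ is an *$r$-GNE* if $\mathrm{Win}^p_r(\sigma')\subseteq\mathrm{Win}^p_r(\sigma)$ for every player $p$ and every $p$-deviation $\sigma'$.

For $r=0$ these are the notions of [1]. Every $r$-GNE is an $r$-CNE.

### 3.2 Basic Properties

Recall that a set of integers is $\Sigma^1_2$ if it is definable as $\exists X\,\forall Y\,\varphi$, where $X,Y$ range over infinite sequences of integers and $\varphi$ is arithmetical. It is $\Pi^1_1$ if it is definable as $\forall Y\,\varphi$.

The set $\Theta_r$ is effectively countable, and winning under a given schedule is an arithmetical property of the profile. The definitions therefore give the following.

**Observation 2.** *For every $r$, being an $r$-CNE or an $r$-GNE is a $\Pi^1_1$ property of the game and the profile. Both existence problems are in $\Sigma^1_2$.*

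**Observation 3.** *For every $r$, the existence of an $r$-GNE in a one-player MTG is decidable.*

Indeed, the set $D\subseteq\Theta_r$ of schedules under which some action sequence wins is effectively $\omega$-regular. A strategy is an $r$-GNE exactly when it wins under all of $D$. Finding one is a zero-sum partial-information game with an $\omega$-regular objective, against an opponent who secretly chooses the topologies. Such games are decidable [7].

## 4 Existence of Equilibria with One Switch is Decidable

**Theorem 4.** *The existence of a 1-GNE in a given MTG is decidable in EXPSPACE. The existence of a 1-CNE is decidable in 2-EXPSPACE.*

We recall the required facts on automata, then describe equilibria by annotated trees, and finally reduce the problem to the nonemptiness of a word automaton.

### 4.1 Alternating Automata

We use parity automata on labellings of the tree $s_0S^*$. Alternating automata are closed under Boolean operations with linear growth in the number of states. Nondeterministic automata are closed under projection of the alphabet with no growth.

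**Theorem 5.**

1. *(Muller and Schupp [12].) An alternating parity tree automaton with $n$ states and $k$ priorities has an equivalent nondeterministic one with $2^{\mathrm{poly}(n,k)}$ states and $\mathrm{poly}(n,k)$ priorities. It can be computed in time $2^{\mathrm{poly}(n,k,|S|)}$ times a polynomial in the size of the given automaton.*
2. *(See [8].) Nonemptiness of alternating parity word automata is in PSPACE.*

### 4.2 Annotated Profiles

Let the triple $(t,n,u)\in\mathsf{Top}\times\mathbb N\times\mathsf{Top}$ name the schedule $t^nu^\omega$. Every schedule in $\Theta_1$ has a name. Hence inclusions and strict inclusions between winning sets can be tested on names. Let $\mathrm{Won}_p(\sigma)$ be the set of names of schedules in $\mathrm{Win}^p_1(\sigma)$.

An *annotation* $\lambda$ labels each history by a subset of $\mathsf{Pla}\times\mathsf{Top}\times\mathsf{Top}$. It is *uniform* if the label depends only on the length of the history. Let $h_\sigma(t,n)$ be the history after $n$ rounds of $\sigma$ in topology $t$. The triples *promised* to $p$ are
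$$\mathrm{Prom}_p(\sigma,\lambda)=\{(t,n,u)\mid (p,t,u)\in\lambda(h_\sigma(t,n))\}.$$
Consider the following conditions, each required for every player $p$.

- **(A)** $\mathrm{Prom}_p(\sigma,\lambda)=\mathrm{Won}_p(\sigma)$.
- **(C)** No $p$-deviation $\sigma'$ satisfies $\mathrm{Prom}_p(\sigma',\lambda)\subsetneq\mathrm{Won}_p(\sigma')$.
- **(G)** Every $p$-deviation $\sigma'$ satisfies $\mathrm{Won}_p(\sigma')\subseteq\mathrm{Prom}_p(\sigma',\lambda)$.

**Lemma 6.** *A profile $\sigma$ is a 1-CNE if and only if some uniform $\lambda$ satisfies (A) and (C). It is a 1-GNE if and only if some uniform $\lambda$ satisfies (A) and (G).*

*Proof.* Exactly one uniform annotation satisfies (A). It places $(p,t,u)$ at depth $n$ when $(t,n,u)\in\mathrm{Won}_p(\sigma)$. For a uniform annotation, the promised triples do not depend on the profile. Thus $\mathrm{Prom}_p(\sigma',\lambda)=\mathrm{Won}_p(\sigma)$ for every $\sigma'$, and (C) and (G) become the definitions of the two equilibria. ∎

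### 4.3 Reduction to Word Automata

**Checking the conditions.** We first ignore uniformity. An alternating automaton $E_p^+$ with polynomially many states checks, on a tree labelled by a profile and an annotation, that some triple is won by $p$ but not promised to her.

The automaton keeps the current game state in memory. It guesses $t$ and $u$, and follows the outcome in topology $t$ using an odd priority. At a node of its choice it verifies that $(p,t,u)$ is absent from the annotation. From there it follows the outcome in topology $u$, with priorities $\Omega_{u,p}$.

Similarly, $E_p^-$ checks that some triple is promised but not won. It verifies that $(p,t,u)$ is present, and uses the priorities $\Omega_{u,p}+1$. We express the three conditions as follows.

- Condition (A) is $\neg E_p^+\wedge\neg E_p^-$.
- A violation of (G) is recognized by a variant of $E_p^+$ that guesses the actions of $p$. This is correct because the automaton follows one branch, and any actions along one branch extend to a strategy.
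- For a violation of (C), add a label that holds a deviating strategy of $p$, and run $E_p^+\wedge\neg E_p^-$ on the resulting deviation. Apply Theorem 5(1) and project the added label away. The result has exponentially many states.

Complement the automata for violations and intersect over all players. Apply Theorem 5(1), and project $\sigma$ away. We obtain a nondeterministic automaton $N$ that accepts $\lambda$ exactly when some $\sigma$ satisfies the relevant conditions. Its size and construction time are exponential in the greedy case and doubly exponential in the conservative case.

**Enforcing uniformity.** A uniform annotation is an infinite word. Define an alternating word automaton $N'$ with the states and priorities of $N$ and with transitions
$$\Delta'(q,\gamma)=\bigvee_{(q_s)_{s\in S}\in\Delta(q,\gamma)}\ \bigwedge_{s\in S}q_s ,$$
where $\Delta$ is the transition relation of $N$.

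In the acceptance game of $N$ on a uniform annotation, the moves and priority at a position $(h,q)$ depend only on $q$ and the depth of $h$. Replacing $h$ by its depth therefore gives a bisimilar game, which is the acceptance game of $N'$ on the corresponding word. So $N'$ accepts precisely the uniform annotations accepted by $N$.

By Lemma 6, an equilibrium exists if and only if $N'$ is nonempty. Theorem 4 now follows from Theorem 5(2). ∎

## 5 Writers and Inspectors

All our lower bounds follow one scheme. In equilibrium, a player writes an infinite object into a set $W$ of schedules. A deviation moves to another part of the game, where winning under all of $W$ amounts to proving a statement about that object.

Fix a set $\mathsf{Top}$ that contains a distinguished topology $0$ and at least one other.

**Tasks and writers.** A *task* is a one-player arena over $\mathsf{Top}$ with a sink $\bot$. The *survival set* of a strategy consists of the schedules in $\mathsf{Top}^\omega$ under which it avoids $\bot$. A task *covers* a set of schedules if one of its survival sets contains that set. The task $\mathtt{true}$ never reaches $\bot$, and covers every set. The task $\mathtt{false}$ starts in $\bot$, and covers only the empty set.

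An *$r$-writer* is a task with two properties:

- every survival set $W$ contains $0^\omega$ and satisfies $0W\subseteq\Theta_r$, where $0W=\{0\theta\mid\theta\in W\}$;
- no survival set strictly contains another.

**Inspectors.** An *inspector* is a finite directed multigraph without dead ends, with an initial vertex and a parity condition on vertices. Each vertex belongs to one of two players, Prover and Spoiler. Each edge $e$ carries a *probe* $U_e\subseteq\mathsf{Top}\setminus\{0\}$ and a task $A_e$, its *audit*. Edges leaving Spoiler's vertices have empty probes. Strategies map sequences of vertices to outgoing edges. In particular, Spoiler does not see which of several parallel edges Prover takes.

A path $e_0e_1\cdots$ from the initial vertex *catches* $\theta$ in round $i$ if $i$ is the least index with $\theta_i\in U_{e_i}$. The *remainder* of $\theta$ is then $\theta_{i+1}\theta_{i+2}\cdots$.

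Given a set $W$ of schedules, the audit of round $i$ *succeeds* if $A_{e_i}$ covers the set of remainders of the schedules in $W$ caught in that round. The path is *good for $W$* if it satisfies the parity condition and all its audits succeed.

**The arena of an inspector.** We turn an inspector into an arena $\mathcal C$ over $\mathsf{Top}$. Its states are the vertices, together with a separate copy of $A_e$ for each edge $e$. At a vertex, the owner chooses an edge $e$. If the current topology is outside $U_e$, the play follows $e$. Otherwise it moves to the initial state of $A_e$, where Prover plays from then on.

Call an outcome *successful* if it stays among the vertices and satisfies the parity condition, or enters an audit and avoids $\bot$.

**Lemma 7.** *Let $W$ be a set of schedules containing $0^\omega$.*

1. *Against a fixed strategy of Spoiler, Prover has a strategy in $\mathcal C$ that is successful under all of $W$ if and only if some path consistent with Spoiler's strategy is good for $W$.*
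2. *Prover has a strategy in $\mathcal C$ that is successful under all of $W$ against every strategy of Spoiler if and only if she has a strategy in the inspector all of whose paths are good for $W$.*

*Proof.* A strategy of Prover in $\mathcal C$ consists of a strategy in the inspector and an audit strategy for each history that enters an audit. Given her inspector strategy, such a history determines the probes used so far, and hence the set of remainders. She can therefore use a covering strategy whenever one exists, without knowing Spoiler's strategy.

Two inspector strategies determine a path. Under every schedule that is never caught, including $0^\omega$, the outcome follows this path. Under a schedule caught in round $i$, it follows the path until round $i$ and continues in the audit under the remainder. Thus success under all of $W$ implies that the path is good. With the audit strategies just described, the converse holds too. Both claims follow. ∎

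**Proposition 8.** *Let $r\ge1$. From an $r$-writer and an inspector, one can construct in polynomial time two-player MTGs $\mathcal G_C$ and $\mathcal G_G$ over $\mathsf{Top}$ with the following properties.*

1. *$\mathcal G_C$ has an $r$-CNE if and only if, for some survival set $W$ of the writer, Spoiler has a strategy none of whose paths is good for $W$.*
2. *$\mathcal G_G$ has an $r$-GNE if and only if, for some survival set $W$ of the writer, Prover has a strategy all of whose paths are good for $W$.*

*The objectives do not depend on the topology. They are Büchi in $\mathcal G_C$ if the inspector is Büchi, and Büchi in $\mathcal G_G$ if the inspector is co-Büchi. If Spoiler owns no vertex, he can be omitted from $\mathcal G_C$.*

*Proof.* In both games, one player chooses *write* or *inspect* in round $0$. If $\theta_0=0$, these choices lead to the writer, played by Prover, and to $\mathcal C$, respectively. An outcome in the writer is called successful if it avoids $\bot$.

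**The game $\mathcal G_C$.** Prover makes the initial choice and wins the successful outcomes. If $\theta_0\neq0$, then *write* leads to a losing sink and *inspect* leads to the game of Example 1. Spoiler wins every play.

A profile that opens with *inspect* is not an $r$-CNE, because Prover can strictly improve by changing only her behaviour in the game of Example 1.

Consider a profile that opens with *write* and has survival set $W$. Prover's winning set is $0W$. Survival sets form an antichain, so no deviation that opens with *write* is beneficial. A beneficial deviation that opens with *inspect* must be successful in $\mathcal C$ under all of $W$. Conversely, any such strategy in $\mathcal C$ gives a beneficial deviation, since Prover can also win some schedule in the game of Example 1. Now apply Lemma 7(1).

**The game $\mathcal G_G$.** Spoiler makes the initial choice and wins the unsuccessful outcomes of the writer and of $\mathcal C$. If $\theta_0\ne0$, then *write* leads to a sink where he wins, and *inspect* to a sink where he loses. Prover wins every play.

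The schedules with $\theta_0\neq0$ force every $r$-GNE to open with *write*. Spoiler then loses exactly under $0W$, where $W$ is Prover's survival set. He has no moves in the writer. So the profile is an $r$-GNE exactly when Prover's strategy in $\mathcal C$ is successful under all of $W$ against every strategy of Spoiler. Now apply Lemma 7(2).

Finally, plays never leave a task, and both reaching and avoiding a sink are Büchi conditions. This gives the claims on the objectives. ∎

## 6 Existence of Equilibria with Two Switches is Undecidable

**Theorem 9.** *For every $r\ge2$, including $r=\mathrm{fin}$, the existence of an $r$-CNE and the existence of an $r$-GNE are $\Sigma^1_2$-complete. Hardness holds for two topologies and topology-independent Büchi objectives, with one player for CNE and two players for GNE.*

Membership is Observation 2. We present the source problem in Section 6.1, outline the reduction in Section 6.2, and carry it out in Section 6.3.

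### 6.1 Queue Systems

A *queue system* consists of a finite alphabet $\Sigma$, an initial letter $c_1$, a function $\ell:\Sigma\to\{1,2\}$ and relations $H,V\subseteq\Sigma^2$. For an infinite word $x=x_1x_2\cdots$, define
$$F(1)=2,\qquad F(m+1)=F(m)+\ell(x_m).$$
Think of $x_m$ as entering a queue at time $m$ and leaving it at time $F(m)$. The word $x$ is a *run* if $x_1=c_1$ and, for all $m$,
$$(x_m,x_{m+1})\in H\qquad\text{and}\qquad(x_m,x_{F(m)})\in V.$$

The function $F$ is strictly increasing, and $F(m)>m$. Hence the *blocks*
$$B_k=\{m\mid F^k(1)\le m<F^{k+1}(1)\},\qquad k\ge0,$$
are nonempty and partition the positions, and $F(B_k)\subseteq B_{k+1}$. We only use systems whose letters carry a *parity* and a *colour*, such that in every run $x_m$ has parity $m\bmod 2$, and has colour $k\bmod3$ when $m\in B_k$.

Consider an infinite sequence $a_0<a_1<\cdots$ of positions in consecutive blocks. It is a *left drift* if $a_{i+1}\le F(a_i)$ for all $i$, with strict inequality infinitely often. It is a *right drift* if $a_{i+1}\ge F(a_i)$ for all $i$, with strict inequality infinitely often. The next lemma is proved in Appendix A.1.

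**Lemma 10.** *It is $\Sigma^1_2$-hard to decide whether a queue system has a run without a left drift. The same holds for right drifts.*

We may restrict attention to drifts with $a_0\ge2$ and $a_{i+1}\ge a_i+2$. To see this, note that $F(m)$ is first in its block exactly when $m$ is. A left drift never visits a first position, since no later step could be strict. A right drift avoids first positions after its first strict step. Deleting a finite prefix thus gives a drift of the required form.

### 6.2 Overview of the Reduction

We use the topologies $0$ and $1$. The stay of $x_m$ in the queue is represented by a *pulse*, a schedule that switches to $1$ at time $m$ and back at time $F(m)$. The exact round of the second switch encodes the letter. The writer chooses one pulse for every $m$.

A probe catches the pulses that are still active and began after the previous probe. An audit can establish only that certain pulses are *absent* from its catch, since every subset of a covered set is covered. We show that this suffices to prove or refute each constraint on runs.

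The pulses that have not been caught also retain the time $a$ of the last probe. A later audit can use them to compare the current time with $F(a)$. This lets a finite inspector follow a drift forever, although each pulse has at most two switches.

### 6.3 Reduction from Queue Systems

Fix a queue system. Identify $\Sigma$ with a subset of $\{1,\dots,K-1\}$, where $K\ge4$. *Slot $n$* consists of the rounds $Kn,\dots,Kn+K-1$, and we write $(n,c)$ for round $Kn+c$.

**The writer.** For $m\ge1$, an *$m$-pulse* is either $0^{Km}1^\omega$ or a schedule
$$0^{Km}\,1^{K(n-m)+c}\,0^\omega ,$$
where $n>m$ and $c$ is a letter carrying the parity of $m$. In the second case the topology returns to $0$ in round $(n,c)$, which we call the *end* of the pulse.

A *pulse family* consists of $0^\omega$ and one $m$-pulse $\theta^m$ for each $m\ge1$, where $\theta^1$ ends at $(2,c_1)$. We denote the end of $\theta^m$ by $(f(m),x_m)$, and put $f(m)=\infty$ if there is none.

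The pulse families are the survival sets of the following task. The player has no choices until the first $1$. If this does not occur in a round $Km$ with $m\ge1$, the task enters $\bot$. Afterwards she must predict the topology in each round, and a wrong prediction leads to $\bot$. The arena permits exactly the predictions that spell an $m$-pulse, and for $m=1$ only the prescribed pulse. This needs finitely many states. Distinct pulse families are incomparable, so the task is an $r$-writer for every $r\ge2$.

For a pulse family, consider the condition
$$f(m+1)=f(m)+\ell(x_m)<\infty\quad\text{and}\quad(x_m,x_{m+1})\in H. \tag{$*_m$}$$
If it holds for all $m$, then $f=F$. If moreover $x$ is a run, we say that the family *encodes* $x$. Every run is encoded by a pulse family. If $(*_m)$ fails for some $m$, then the least such $m$ has $f(m)<\infty$.

**The audits.** To *probe slot $b$* is to use the probe $\{1\}$ in round $Kb$. All other probes are empty. If the previous probe was in slot $a$, with $a=0$ if there was none, then the schedules caught in slot $b$ are
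$$\{\theta^m\mid a<m\le b\le f(m)\}. \tag{1}$$
A probe of slot $0$ would catch nothing, and is omitted whenever it is called for below.

A *filter* is an audit without choices. It waits for the end $(n,c)$ of the pulse and enters $\bot$ if a given condition fails. For a probe in slot $b$, the condition may depend on $c$ and on $\min(n-b,4)$. A filter succeeds exactly when all caught ends satisfy its condition.

**Lemma 11.** *There are audits with the following properties, for every pulse family.*

1. *Suppose that $f(m)<\infty$ and that two successive probes are in slots $m-1$ and $m+1$. At the second probe, $\mathsf{Match}$ succeeds if and only if $(*_m)$ holds, and $\mathsf{Mismatch}$ succeeds if and only if it fails. These audits depend only on the parity of $m$.*
2. *Suppose that $(*_m)$ holds for all $m$, that $b\ge2$, and that the first probe is in slot $b-1$. For $d\in\Sigma$, the filter $\mathsf{Illegal}_d$ succeeds there if and only if $b=F(m)$ for some $m$ with $(x_m,d)\notin V$. The filter $\mathsf{Legal}_d$ succeeds if and only if there is no such $m$.*
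3. *Suppose that $(*_m)$ holds for all $m$ and that two successive probes are in slots $a\ge1$ and $b-1>a$. For $j\in\{0,1\}$, the filter $\mathsf{Before}_j$ succeeds at the second probe if and only if $b+j\le F(a)$. It depends only on $j$ and $\ell(x_a)$.*

*Proof.* **Item 1.** By (1), the caught schedules are $\theta^m$ and $\theta^{m+1}$. Call two rounds a *matching pair* if they are $(n,c)$ and $(n+\ell(c),d)$, where $c$ carries the parity of $m$ and $(c,d)\in H$.

In both audits, the player may mark rounds while she waits for the first $0$. If it arrives in a marked round, she is safe forever. If it arrives in an unmarked round, she enters $\bot$. The marks are restricted as follows.

- In $\mathsf{Match}$, she marks either nothing or a matching pair. She also enters $\bot$ if the topology is still $1$ at the second mark.
- In $\mathsf{Mismatch}$, she marks at most two rounds, and they must not be a matching pair.

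Finite arenas can enforce these rules, since matching rounds are less than $3K$ apart.

To cover the catch, she must mark the end of $\theta^m$. If $f(m+1)=\infty$, this one mark suffices in $\mathsf{Mismatch}$, whereas in $\mathsf{Match}$ she loses $\theta^{m+1}$ at the second mark. Otherwise the two ends are distinct, since their letters carry different parities. She must mark both, and they are a matching pair exactly when $(*_m)$ holds.

**Item 2.** By (1), every pulse that ends in slot $b-1$ or $b$ is caught. Let $\mathsf{Legal}_d$ require $(c,d)\in V$ for each end $(b,c)$.

Let $\mathsf{Illegal}_d$ require $(c,d)\notin V$ for each end $(b,c)$, and $\ell(c)=1$ for each end $(b-1,c)$. A position $b\ge2$ is outside the range of $F$ exactly when $b-1=F(m)$ for some $m$ with $\ell(x_m)=2$. So the second requirement says that $b$ is in the range of $F$, and the claim follows.

**Item 3.** Let $\mathsf{Before}_j$ require $n\ge b+j+\ell(x_a)$ for each end $(n,c)$. Every caught pulse $\theta^m$ has
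$$F(m)\ge F(a+1)=F(a)+\ell(x_a),$$
so the filter succeeds if $b+j\le F(a)$.

Suppose that $b+j>F(a)$. Let $m>a$ be least with $F(m)\ge b-1$. Then $m\le b-1$, so $\theta^m$ is caught. If $m=a+1$, its end violates the requirement by the displayed equality. If $m>a+1$, then $F(m-1)\le b-2$. Hence $F(m)\le b$, which also violates the requirement. ∎

To *read* a slot $b\ge2$ as a letter $d$ is to probe slot $b-1$, and then to probe slot $b$ with the filter "$c=d$". By (1), the second probe catches only $\theta^b$. Provided $f(b)<\infty$, its audit succeeds exactly when $x_b=d$. The audit of the first probe is called the *side audit*, and is $\mathtt{true}$ unless stated otherwise.

In the inspectors below, a player picks a slot by waiting for it. Decisions are made in the $K-1$ unprobed rounds of a slot, ahead of the probes they concern. The vertices store the round modulo $2K$, the last letter read, and the stage and finite parameters of the current test. All probing edges leave vertices of Prover.

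**The conservative inspector.** Prover owns all vertices, and the condition is Büchi. She chooses one of three tests. Vertices are non-accepting unless stated otherwise.

1. She picks $m\ge1$, probes slot $m-1$ with $\mathtt{true}$, and probes slot $m+1$ with $\mathsf{Mismatch}$. The path then enters an accepting loop.
2. She picks $b\ge2$ and $d$, and reads $b$ as $d$ with side audit $\mathsf{Illegal}_d$. The path then enters an accepting loop.
3. She reads slots $a_0,a_1,\dots$, with $a_0\ge2$ and $a_{i+1}\ge a_i+2$. The colours of the letters must increase by $1$ modulo $3$. Every reading after the first has side audit $\mathsf{Before}_j$, for a bit $j$ that she chooses each time. An accepting vertex is visited whenever $j=1$.

**Lemma 12.** *No path of the conservative inspector is good for a pulse family $W$ if and only if $W$ encodes a run without a left drift.*

*Proof.* If some $(*_m)$ fails, test 1 at the least such $m$ gives a good path. Otherwise test 1 gives no good path, and test 2 gives one exactly when a constraint from $V$ is violated. It remains to consider test 3 when $W$ encodes a run.

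On a good path all readings are correct. By Lemma 11(3), we have $a_i<a_{i+1}\le F(a_i)$, and the second inequality is strict infinitely often. These inequalities place $a_{i+1}$ in the block of $a_i$ or in the next one, and the colours exclude the former. So the slots form a left drift.

Conversely, given a left drift, Prover reads its positions correctly and chooses $j=1$ at the strict steps. This path is good. ∎

**The greedy inspector.** Here Spoiler chooses the test. The condition is co-Büchi, and the only rejecting vertex occurs in test 3. When a test ends, the path enters a loop without probes.

1. Spoiler picks $m\ge1$. Slot $m-1$ is probed with $\mathtt{true}$ and slot $m+1$ with $\mathsf{Match}$.
2. Spoiler picks $b\ge2$. Prover reads $b$ as a letter $d$ of her choice, with side audit $\mathsf{Legal}_d$.
3. Spoiler picks a slot $a\ge2$, and Prover reads it. The candidates $b=a+2,a+3,\dots$ are then considered in turn, candidate $b$ during slot $b-2$.
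   - First, Prover may *interrupt*. She then reads $b$ as a letter whose colour exceeds that of the last letter read by $2$ modulo $3$, and the test ends.
   - If she does not, Spoiler either passes to the next candidate, or *selects* $b$ with a bit $j$. A selection is a claim that $b\ge F(a)+j$.
   - After a selection, Prover may *object*. She then probes slot $b-1$ with $\mathsf{Before}_{1-j}$, and the test ends.
   - Otherwise she accepts the selection and reads $b$, and the procedure restarts with $a=b$. The rejecting vertex is visited if $j=1$.

**Lemma 13.** *Prover has a strategy in the greedy inspector all of whose paths are good for a pulse family $W$ if and only if $W$ encodes a run without a right drift.*

*Proof.* By Lemma 11(1) and (2), Prover can pass all instances of tests 1 and 2 exactly when $W$ encodes a run. Assume that it does. On a good path her readings must be correct. By Lemma 11(3), an objection then succeeds exactly when $b+1-j\le F(a)$, that is, when Spoiler's claim is false.

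Suppose that $(a_i)$ is a right drift. Spoiler selects its positions, with $j=1$ at the strict steps. His claims are true, so objections fail. An interruption concerns a slot $b$ with $a_i<b\le a_{i+1}$. Such a slot lies in the block of $a_i$ or the next one, so interruptions fail too. If Prover does neither, the rejecting vertex is visited infinitely often. Hence each of her strategies has a path that is not good.

Suppose that there is no right drift. Prover reads correctly and objects exactly to false claims. When $a\in B_k$, she interrupts if the candidate is the first position of $B_{k+2}$. This position is at least $a+2$, so Spoiler cannot get past it. All her audits succeed. Every accepted selection satisfies $b\ge F(a)+j$ and precedes $B_{k+2}$, and so lies in $B_{k+1}$. Infinitely many accepted selections with $j=1$ would give a right drift. Thus the co-Büchi condition holds on every path. ∎

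Proposition 8 and Lemmas 12 and 13 reduce the two problems of Lemma 10 to the existence of an $r$-CNE and of an $r$-GNE. The games have the parameters stated in Theorem 9, which completes its proof. ∎

**Corollary 14.** *For every $r\ge2$, some one-player Büchi MTG with two topologies has an $r$-CNE but no computable $r$-CNE. The same holds for $r$-GNE with two players.*

*Proof.* By Observation 2, the existence of a computable equilibrium is $\Pi^1_1$, since this class is closed under quantification over integers. A $\Sigma^1_2$-complete set is not $\Pi^1_1$. So on the games of Theorem 9, existence and computable existence do not coincide. ∎

## 7 The Bounds for One Switch are Tight

**Theorem 15.** *The existence of a 1-GNE is EXPSPACE-complete, and the existence of a 1-CNE is 2-EXPSPACE-complete. Hardness holds for two players and topology-independent Büchi objectives, with the set of topologies part of the input.*

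The upper bounds are Theorem 4. For the lower bounds, we use the schedules that have switched but have not been caught as a rewritable memory.

### 7.1 Monitors

Let $\Gamma=\{0,1\}^g$ for a sufficiently large constant $g$. A *monitor* is a nondeterministic automaton over $\Gamma\times\{0,1\}\times\{0,1\}$ with state set $\{0,1\}^k$ and initial state $0^k$. Its transition relation and final states are given by Boolean circuits.

Given $w\in\Gamma^\omega$, Prover and Spoiler play as follows. In step $i$, Prover announces a bit $y_i$ and then Spoiler announces a bit $z_i$. The resulting *play* is the word $(w_i,y_i,z_i)_{i\ge0}$. A strategy may depend on $w$ and on the previous announcements. The next lemma is proved in Appendix A.2.

**Lemma 16.**

1. *It is EXPSPACE-hard to decide, for a deterministic monitor with a partial transition function, whether there is a word $w$ such that the monitor has an infinite run on every play.*
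2. *It is 2-EXPSPACE-hard to decide, for a monitor, whether there are a word $w$ and a strategy of Spoiler such that no prefix of a consistent play is accepted.*

### 7.2 Reduction from Monitors

We use $g$ Boolean variables for a letter of $\Gamma$, and two *banks* of variables. Each bank holds a state of the monitor and one auxiliary variable per circuit gate. In step $i$, bank $i\bmod2$ is *old* and the other bank is *new*.

The usual translation of circuits gives CNF formulas $\varphi_{y,z}$ and $\varphi_{\mathrm{stop}}$ of polynomial size. The auxiliary variables of the new bank can be set to satisfy $\varphi_{y,z}$ exactly when the old state, the letter with $y,z$, and the new state form a transition. They can be set to satisfy $\varphi_{\mathrm{stop}}$ exactly when the old state is final.

The topologies are $0$ and the literals over all these variables. Each step is simulated by a *frame* of $L$ rounds, where $L$ is polynomial and large enough for the procedure below.

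**The writer.** For $w\in\Gamma^\omega$, let $Z_i$ consist of all literals of the new bank of step $i$, together with the letter literals that are false in $w_i$. In $Z_0$ we also include the positive literals of the old bank. Put
$$W_w=\{0^\omega\}\cup\{0^{Li}u^\omega\mid i\ge0,\ u\in Z_i\}.$$

Consider the task in which the player chooses $w_i$ in round $Li$. It tolerates a first nonzero topology only if it occurs in some round $Li$, belongs to $Z_i$, and persists forever. This task has polynomial size, and its survival sets are the sets $W_w$. They form an antichain, since $Z_i$ contains exactly one literal of each letter variable. So the task is a 1-writer.

**The inspector.** A frame consists of four phases, padded with idle rounds.

1. Prover announces $y$, and Spoiler announces $z$. Both bits are stored in the vertex.
2. For each variable of the new bank, Prover chooses one of its literals $u$, and probes $\{u\}$ with audit $\mathtt{true}$.
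3. For each clause of $\varphi_{y,z}$, Prover chooses one of its literals $u$, and probes $\{u\}$ with audit $\mathtt{false}$.
4. The set of all letter literals is probed with audit $\mathtt{true}$.

The choices in phases 2 and 3 are between parallel edges. Thus the vertices tell Spoiler only the announcements.

**Correctness.** Call a literal $u$ *pending* if some schedule $0^{Li}u^\omega\in W_w$ has already begun to use $u$ and has not been caught. A probe of $\{u\}$ catches all these schedules. With audit $\mathtt{false}$, it succeeds exactly when $u$ is not pending.

We claim that, as long as all audits succeed, exactly one literal of each variable is pending throughout phase 3. Regard that literal as false. The claim follows by induction on frames.

- Both literals of each new variable become pending at the start of the frame. Phase 2 removes one of them, so Prover assigns the new bank freely.
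- The letter literals were cleared at the end of the previous frame, if there was one. So the letter variables now spell $w_i$.
- The old bank keeps the assignment from the previous frame, because a successful probe in phase 3 catches nothing. In frame $0$, all its variables are false.

Prover can therefore pass phase 3 exactly when this assignment satisfies $\varphi_{y,z}$. Consequently, sequences of frames with successful audits describe exactly the runs of the monitor on the announced play.

For GNE, take the deterministic monitor of Lemma 16(1), and let every path satisfy the parity condition. Prover can keep all paths good for $W_w$ exactly when the monitor has an infinite run on every play.

For CNE, take the monitor of Lemma 16(2), and also allow Prover to announce *stop* in phase 1. That frame uses $\varphi_{\mathrm{stop}}$, and is followed by a loop without probes on the only accepting vertex. Against a fixed strategy of Spoiler, a good path exists exactly when the monitor accepts a prefix of a consistent play.

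In both cases Proposition 8 completes a polynomial-time reduction. This proves Theorem 15. ∎

## 8 Discussion, Extensions and Future Work

For both notions of equilibrium in MTGs, decidability survives one hidden switch and fails at two. The failure needs very little strategic interaction. For conservative equilibria, it is enough that one player compares her own strategies. We close with three directions that our results leave open.

**Infinitely many switches.** When objectives do not depend on the topology, equilibria can be defined with respect to all schedules. The proofs of Proposition 8 and of the hardness in Theorem 9 apply unchanged. Observation 2 does not, since the schedules are now uncountable. For CNE the definition gives an upper bound of $\Sigma^1_3$, and we do not know the exact degree.

**Restricted games with one switch.** Theorem 15 uses two players and an unbounded number of topologies. We have not determined the exact complexity for one player, or for a fixed number of topologies.

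**Process symmetry.** In the symmetric games of [1], topologies are permutations of the players, so a switch reassigns the ports. Theorem 4 gives decidability for one reassignment. Our hard instances are not of this form, and the case of two reassignments remains open.

## A Proofs

### A.1 Proof of Lemma 10

We use a classical consequence of Kleene's normal form and the Kleene–Brouwer ordering [15, Chapter 16]. For every $\Sigma^1_2$ set $A\subseteq\mathbb N$, there is an oracle algorithm that computes, for all $e\in\mathbb N$ and $X\in\{0,1\}^\omega$, a linear order $\prec_{e,X}$ on $\mathbb N$ such that
$$e\in A\iff\ \prec_{e,X}\text{ is a well-order for some }X .$$

**Machines that insert cells.** Consider nondeterministic one-tape Turing machines whose tape starts as one cell holding $\vdash$. Besides its ordinary steps, such a machine may insert a blank cell immediately to the right of its head. It never leaves the tape, and $\vdash$ always marks the first cell and no other. The cells created during an infinite computation are linearly ordered from left to right. Call this order the *limit tape*.

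Given $e$, construct a machine whose tape has the form
$$\vdash\ \text{markers}\ \#\ \text{workspace}.$$
In stage $n=0,1,\dots$, it computes the number $i$ of elements of $\{0,\dots,n-1\}$ that precede $n$ in $\prec_{e,X}$. It guesses and stores bits of $X$ as they are needed. It then inserts a marker cell with exactly $i$ markers to its left. The workspace grows only at its right end.

Every infinite computation is consistent with some $X$, and every $X$ is consistent with some infinite computation. The markers are ordered as $\prec_{e,X}$, and the workspace has order type at most $\omega$. Hence $e\in A$ exactly when some limit tape has no infinite descending sequence.

A second machine uses the layout $\vdash\ \text{workspace}\ \#\ \text{markers}$. It extends the workspace only immediately after $\vdash$, and arranges the markers in reverse order. For this machine, $e\in A$ exactly when some limit tape has no infinite ascending sequence.

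**Encoding as a queue system.** We encode either machine so that block $B_k$ describes the configuration after $k$ steps, with one letter per cell. Besides its parity and colour, a letter records:

- the symbol in the cell;
- whether the head is on this cell, on its left neighbour, on its right neighbour, or elsewhere;
- the transition about to be taken;
- whether the cell has just received a new right neighbour.

A letter with the head on its cell must name a transition that is enabled by its symbol. We set $\ell=2$ when the head is on the cell and the transition is an insertion, and $\ell=1$ otherwise. Thus $F$ maps the position of a cell in one configuration to its position in the next.

The relation $V$ checks the update of an existing cell: its symbol, the presence of the head, and the new-neighbour flag. It also checks that the new transition starts in the control state where the old one ends.

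The relation $H$ recognizes block boundaries by $\vdash$. It checks that adjacent letters in a block agree on the transition and on the presence of the head on their two cells, and that no letter places the head across a boundary. It requires the letter after a flagged one to be blank, unflagged and without the head. It also updates the parity and the colour.

We may assume that the first step is deterministic, which fixes $c_1$. By induction on blocks, the runs of the system are precisely the encodings of infinite computations.

**Drifts.** The positions $a$ and $F(a)$ denote the same cell. A left drift therefore gives a non-increasing sequence in the limit tape with infinitely many strict decreases.

Conversely, take an infinite descending sequence of cells. Follow its first cell from block to block until the second has been created, then move to the second in the next block, and continue in this way. The result is a left drift. In the same way, right drifts correspond to infinite ascending sequences. Applying the encoding to the two machines proves the lemma. ∎

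### A.2 Proof of Lemma 16

Fix a deterministic one-tape Turing machine that decides a language complete for the class in question. On a given input, its configurations have length $N=2^n$ in item 1 and $N=2^{2^n}$ in item 2, where $n$ is polynomial in the input length. The configurations include end markers, and the final one is repeated forever.

Their concatenation $c_0c_1\cdots$ is determined by its first $N+1$ symbols and a recurrence
$$c_{j+N+1}=\mathrm{next}(c_j,c_{j+1},c_{j+2}). \tag{2}$$
The input is in the language exactly when no symbol carries the rejecting state.

**Item 1.** The word $w$ is read as a sequence of symbols. Using counters of $O(n)$ bits, the monitor checks the first $N+1$ symbols, the absence of the rejecting state, and equation (2) at the first $j$ with $z_j=1$. It blocks when a check fails. It has an infinite run on every play exactly when $w$ is the computation and that computation does not reject.

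**Item 2.** The word $w$ is read as a sequence of *records*. Record $j$ consists of a symbol $c_j$ and an address of $2^n$ bits, least significant first. A player *marks* a record by announcing $1$ at its first letter. The monitor accepts when it detects one of the following events.

- **(a)** The first address is not zero, or some address is not the successor modulo $N$ of the previous one.
- **(b)** The symbols up to and including the second record with address zero are not the required initial ones, or some symbol carries the rejecting state.
- **(c)** Prover first marks record $j$, Spoiler's first mark after it is on record $j'$ (with $j'=\infty$ if there is none), and one of the following holds:
  - two records with indices in $(j,j']$ have address zero;
  - $j'<\infty$, and the addresses of $j$ and $j'$ differ;
  - $j'<\infty$, and $c_{j'+1}\ne\mathrm{next}(c_j,c_{j+1},c_{j+2})$.

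The monitor needs only polynomially many bits. It counts positions inside a record. To refute an equality or a successor relation between addresses, it guesses one bit position and remembers the bit expected there.

If the machine does not reject, let $w$ be its computation with correct addresses, and let Spoiler answer Prover's first mark, on record $j$, by marking $j+N$. None of the events occurs.

If the machine rejects, every $w$ that avoids (a) and (b) violates (2) at some $j$. Prover marks this record. If $j'=j+N$, the last case of (c) applies. If $j'\ge j+2N$, the first case applies. For every other $j'$, the two addresses differ. So against every strategy of Spoiler, the monitor accepts a prefix of a consistent play. ∎
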